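# Fractional Domination Determines the Regret of Decentralized Bandit Optimization with Nonseparable Global Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization by a network in which each agent sets one coordinate of a joint decision and only the cost of that decision is observed. Neighbors exchange one message per round, and the environment may adapt to all earlier rounds. For every communication graph, we determine the minimax regret over $T$ rounds up to logarithmic factors. Its exponent is a function of the fractional domination number $\kappa$ of the graph. For Lipschitz costs, the regret is $T^{1/2}$ if $\kappa=1$, $T^{(\kappa+1)/(\kappa+2)}$ if $1<\kappa<2$, and $T^{3/4}$ if $\kappa\ge2$. Every rational exponent in $(2/3,3/4]$ occurs, and the five-cycle has exponent $8/11$. For smooth costs, the exponent is $1/2$ if $\kappa=1$ and $2/3$ otherwise. The characterization extends to time-varying digraphs. On sparse graphs we also obtain the dependence on the number of agents and on the smoothness, up to absolute constants.

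## I. Introduction

In many networked systems, the decision is divided among the nodes while performance is a property of the whole system. Routing and wind-farm control are two examples [3], [7]. A basic question is how much such a network loses relative to a single decision maker, and how the loss depends on who can talk to whom.

This question is well understood when the objective is a sum of local functions and every agent keeps a copy of the entire decision vector. There the graph contributes a factor, depending on its spectral gap, in front of a rate that is the same for all graphs [4], [5].

A different problem arises when the objective is nonseparable and each agent controls one coordinate. Raginsky, Kiarashi and Willett [2] proposed to measure the effect of decentralization by the regret of the true joint action. Lee, Nedić and Raginsky [1], building on Li and Marden [3], sought policies whose regret is sublinear in the horizon $T$ and depends reasonably on the size and topology of the network. They formulated the problem for general signals about the cost, and proved $O(\sqrt T)$ bounds for gradient signals. Pan et al. [6] added coupled constraints and listed bandit feedback as an open direction.

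We treat the case in which the signal is the incurred cost itself. A single decision maker can then attain regret $\tilde O(\sqrt T)$ [11]–[13], and the best known bound in dimension $n$ is $\tilde O(n^{3/2}\sqrt T)$ [14]. These algorithms randomize all coordinates jointly. The older gradient-estimation methods can be run with independent perturbations, but give only $T^{3/4}$ [8], [9], or about $T^{2/3}$ for smooth costs [10]. To our knowledge, it was not known where in this range the regret of a network lies.

Our results are as follows.

1. For Lipschitz convex costs and any fixed connected graph with fractional domination number $\kappa$, the minimax regret against an adaptive environment is
$$
R^*(T)=\begin{cases}\tilde\Theta(T^{1/2}), & \kappa=1,\\[2pt] \tilde\Theta\big(T^{\frac{\kappa+1}{\kappa+2}}\big), & 1<\kappa<2,\\[2pt] \Theta(T^{3/4}), & \kappa\ge2.\end{cases}
$$
For smooth costs it is $\Theta(T^{2/3})$ whenever $\kappa>1$ (Theorem 6). Thus the topology changes the exponent of $T$, even though messages may have unlimited length.

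2. For time-varying digraphs, the rate is determined by the individual graphs and how often each occurs (Corollary 1).

3. On graphs of maximum degree at most $\sqrt{n/2-1}$, and for $G$-Lipschitz gradients, the minimax regret is $\min\{T,\sqrt n\,T^{3/4},n\sqrt T+nG^{1/3}T^{2/3}\}$ up to absolute constants. It is attained without any communication (Theorem 7).

The exponent has a simple explanation. Suppose the cost has a valley of width $w$ along the diagonal, with an unknown slope $\pm w$. An agent that moves far on its own leaves the valley, so it can afford to do so only with probability about $w$. All agents then move far together with probability at most about $w^\kappa$, and each such event yields information of order $w^2$ about the slope. Small independent moves inside the valley yield $w^4$ per round. The slope therefore stays hidden as long as $Tw^{2+\min\{\kappa,2\}}$ is small, and the regret is of order $wT$.

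The closest lower bounds concern other models. Hu et al. [16] bound the performance of methods that see the cost only through a biased gradient oracle, whereas our bounds apply to all policies. Rajaraman and Han [15] obtain a $\sqrt n\,T^{3/4}$ rate for a single decision maker in a window of horizons polynomial in $n$, whereas ours persists as $T\to\infty$. The value of common randomness to a team is classical [18], and Bubeck et al. [17] show that multiplayer bandits with collisions have linear regret against adaptive adversaries without it. Domination numbers and their fractional versions also appear in learning with feedback graphs [19], [20], as factors in front of $T^{2/3}$. Our lower bound uses Finner's inequality [21], which was applied to correlations in networks in [22]. Our main algorithm combines the kernel idea of Bubeck, Eldan and Lee [13] with outlier removal [24].

Section II states the problem. Section III gives a generic lower bound, which Section IV applies to three families of costs. Sections V and VI present the matching algorithms. Section VII combines the bounds, and Section VIII concludes.

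**Notation:** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. The $i$th coordinate of $\mathbf x$ is $x^i$, and $\mathbf x_S$ is the restriction of $\mathbf x$ to $S$. For a vector of any length, $m(\mathbf x)$ is the average of its coordinates and $D(\mathbf x)=\|\mathbf x-m(\mathbf x)\mathbf 1\|$.

## II. Problem formulation

The agents form the set $\mathcal V=[n]$, with $n\ge2$, and each acts in $\mathsf X=[0,1]$. Fix $L\ge1$ and $G\in(0,\infty]$. The class $\mathcal F_G$ consists of the convex $L$-Lipschitz functions $f:\mathsf X^n\to[0,1]$ with $G$-Lipschitz gradients. For $G=\infty$, no differentiability is required.

We use the two communication models of [1].

- **(G1)** A fixed connected undirected graph $\mathcal G$.
- **(G2)** A sequence of digraphs $\mathcal G(t)$ whose union over each window $\{(l-1)B+1,\dots,lB\}$ is strongly connected.

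For a graph or digraph, $\mathcal N_i$ consists of $i$ and the agents that can send to $i$. The agents know the graphs, $L$, $G$ and $T$. They interact with the environment as follows.

> For each round $t=1,\dots,T$:
>
> 1. The environment secretly selects $f_t\in\mathcal F_G$. It may randomize and may use all data generated in earlier rounds.
> 2. Each agent $j$ draws fresh, independent randomness $\omega_j(t)$. All agents then simultaneously send messages of arbitrary length along their outgoing links.
> 3. Each agent $i$ selects $x^i(t)\in\mathsf X$.
> 4. Every agent observes $c_t=f_t(\mathbf x(t))$, where $\mathbf x(t)=(x^1(t),\dots,x^n(t))$.

The network regret and the minimax regret are
$$
R(T)=\sum_{t=1}^Tf_t(\mathbf x(t))-\min_{\mathbf y\in\mathsf X^n}\sum_{t=1}^Tf_t(\mathbf y),\qquad R^*(T)=\inf\,\sup\,\mathbb E R(T),
$$
where the infimum is over measurable policies and the supremum is over environments.

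The environment is adaptive, as in [1], but the order of the steps differs in two ways that favor the agents. First, messages precede actions. Second, the environment does not see the current round. Some such restriction is necessary with cost signals, since an environment that saw $\mathbf x(t)$ could add a constant to $f_t$ to make $c_t$ uninformative.

Let $H_t=(\omega(s),c_s)_{s<t}$. We write $\mathbb E_t$ for the average over $\omega(t)$ with the past and $f_t$ held fixed. The only property of a policy used in our lower bounds is the following.

**Locality.** Given $H_t$, the action $x^i(t)$ is a function of $(\omega_j(t))_{j\in\mathcal N_i}$.

The *fractional domination number* of $\mathcal G$ is the common value of two dual linear programs:
$$
\kappa=\min_{\tau\ge0}\Big\{\sum_j\tau_j:\ \sum_{j\in\mathcal N_i}\tau_j\ge1\ \ \forall i\Big\}
=\max_{\lambda\ge0}\Big\{\sum_i\lambda_i:\ \sum_{i:\,j\in\mathcal N_i}\lambda_i\le1\ \ \forall j\Big\}.\tag{1}
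$$
We have $\kappa\ge1$, with equality exactly when some agent belongs to every $\mathcal N_i$. If two of the sets $\mathcal N_i$ are disjoint, then $\kappa\ge2$. For a $d$-regular undirected graph, constant weights in both programs give $\kappa=n/(d+1)$.

## III. The basic environment and regret bound

In this section and the next, the network is any fixed digraph, not necessarily connected.

Fix a policy and disjoint nonempty sets $S_1,\dots,S_k\subseteq\mathcal V$. Suppose that for each $t$, each $l\in[k]$ and each value of $H_t$, we are given two functions
$$
\phi^+_{t,l},\ \phi^-_{t,l}:\mathsf X^{S_l}\to[0,1/(2k)].
$$
For $\theta\in\{+,-\}^k$, *environment $\theta$* plays
$$
f_t(\mathbf x)=\zeta_t+\sum_{l=1}^k\phi^{\theta_l}_{t,l}(\mathbf x_{S_l}),\tag{2}
$$
where the $\zeta_t$ are independent with density $\rho(z)=4\sin^2(2\pi z)$ on $[0,1/2]$. These costs take values in $[0,1]$. Put $z^+=0$ and $z^-=1$. The next result is a version of Assouad's lemma.

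**Theorem 1.** *Suppose there is $\Delta>0$ such that, for all $t,l,H_t$ and both signs $\sigma$, the functions $\phi^\pm=\phi^\pm_{t,l}$ and the vector $\mathbf x=\mathbf x_{S_l}(t)$ satisfy*

- *(E1)* $\ \mathbb E_t[\phi^\sigma(\mathbf x)-\phi^\sigma(z^\sigma\mathbf 1)]\ge\Delta\,\mathbb E_t|m(\mathbf x)-z^\sigma|$,
- *(E2)* $\ \mathbb E_t(\phi^+(\mathbf x)-\phi^-(\mathbf x))^2\le1/(160T)$.

*Then $\mathbb E R(T)\ge k\Delta T/4$ in some environment $\theta$.*

**Proof.** Use a comparator that equals $z^{\theta_l}\mathbf 1$ on each $S_l$. By (E1),
$$
\mathbb E^\theta R(T)\ge\Delta\sum_{t,l}\mathbb E^\theta\big|m(\mathbf x_{S_l}(t))-z^{\theta_l}\big|.\tag{3}
$$
The function $\sqrt\rho$, extended by zero, is Lipschitz on $\mathbb R$, and its squared derivative has integral $4\pi^2<40$. Hence
$$
\int\sqrt{\rho(z-a)\rho(z-b)}\,dz=1-\frac12\int\Big(\sqrt{\rho(z-a)}-\sqrt{\rho(z-b)}\Big)^2dz\ge1-20(a-b)^2.
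$$

Let $\theta$ and $\theta'$ differ only in position $l$. Given $H_t$, the variable $\omega(t)$ has the same law in both environments. Given also $\omega(t)$, the two laws of $c_t$ are translates of $\rho$ whose offsets differ by $|\phi^+(\mathbf x)-\phi^-(\mathbf x)|$. By (E2), the two conditional laws of $(\omega(t),c_t)$ have Hellinger affinity at least $1-1/(8T)$.

Integrating backward in time shows that the two laws of $H_{T+1}$ have affinity at least $(1-1/(8T))^T\ge7/8$. Their total variation distance is therefore at most $\sqrt{1-(7/8)^2}<1/2$.

For $m\in[0,1]$, the numbers $|m-z^+|$ and $|m-z^-|$ lie in $[0,1]$ and sum to one. So the $(t,l)$ expectations in (3) for $\theta$ and $\theta'$ sum to at least $1/2$. Averaging (3) over $\theta$ completes the proof. $\square$

Condition (E1) says that ignorance of $\theta$ is costly in every round. Condition (E2) says that no round reveals much about $\theta$.

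## IV. Valley costs and their regret bounds

### A. Limits of local coordination

We use the following form of Finner's inequality [21]. Let $\omega_1,\dots,\omega_n$ be independent, let $h_i\ge0$ be a function of $(\omega_j)_{j\in\mathcal N_i}$, and let $\lambda$ be feasible for the second program in (1). Then
$$
\mathbb E\prod_ih_i^{\lambda_i}\le\prod_i(\mathbb E h_i)^{\lambda_i}.\tag{4}
$$

Call $S\subseteq\mathcal V$ a *$\nu$-block* if some feasible $\lambda$ is supported in $S$ and has $\sum_i\lambda_i=\nu$. In particular, $\mathcal V$ is a $\nu$-block for every $\nu\le\kappa$. The next lemma shows that the agents of a block can agree with one another only near a predictable value.

**Lemma 1.** *Let $S$ be a $\nu$-block of size $s$, with $1<\nu\le2$. Put $\mathbf x=\mathbf x_S(t)$ and $\mu=\mathbb E_tm(\mathbf x)$. Then*

- *(a)* $\ \mathbb E_t|m(\mathbf x)-\mu|^p\le(2s)^p\,\mathbb E_tD(\mathbf x)^p$ *for $p=1,2$;*
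- *(b)* $\ \mathbb E_t\min_{i\in S}|x^i-\mu|^2\le\big(3s\,\mathbb E_tD(\mathbf x)\big)^\nu$.

**Proof.** (a) Since $\nu>1$, no agent belongs to all the sets $\mathcal N_i$, $i\in S$. We can therefore partition $\mathcal V$ into possibly empty groups $J_i$, $i\in S$, with $J_i\cap\mathcal N_i=\emptyset$.

Replace the variables $\omega_j(t)$ by independent copies, one group at a time. This gives vectors $\mathbf x=\mathbf x^{(0)},\mathbf x^{(1)},\dots,\mathbf x^{(s)}$ with a common law, and $\mathbf x^{(s)}$ is independent of $\mathbf x$. By locality, resampling $J_i$ leaves coordinate $i$ unchanged. Every coordinate of a vector is within $D$ of the average $m$, so
$$
|m(\mathbf x^{(l)})-m(\mathbf x^{(l-1)})|\le D(\mathbf x^{(l)})+D(\mathbf x^{(l-1)}).
$$
Minkowski's inequality gives $\mathbb E_t|m(\mathbf x)-m(\mathbf x^{(s)})|^p\le(2s)^p\mathbb E_tD(\mathbf x)^p$. Jensen's inequality, applied to $\mathbf x^{(s)}$, gives (a).

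(b) By (a), $\mathbb E_t|x^i-\mu|\le(2s+1)\mathbb E_tD(\mathbf x)$ for each $i\in S$. Since $|x^i-\mu|\le1$ and $\nu\le2$,
$$
\min_{i\in S}|x^i-\mu|^2\le\min_{i\in S}|x^i-\mu|^\nu\le\prod_{i\in S}|x^i-\mu|^{\lambda_i}.
$$
Now apply (4). $\square$

### B. Full regret analysis

In the environments below, the two hypotheses agree at the predictable point $\mu\mathbf 1$. If the agents are about to spread out, the environment removes the slope altogether, so that they pay for exploring and learn nothing. Part (a) is the usual bound for linear bandits (cf. [23]).

**Theorem 2.** *The following statements hold.*

- *(a)* $R^*(T)\ge\min\{T,n\sqrt T\}/52$.
- *(b) If $\kappa>1$, then $R^*(T)\ge\min\{1,G\}\,T^{2/3}/(240n)$.*
- *(c) Suppose there are $k$ disjoint $\nu$-blocks of size $s$, with $1<\nu\le2$. If $\delta\ge T^{-1/2}$ satisfies $\delta^{\nu+2}T\le k^{-\nu}$ and $\delta^{\nu+4}T^2\le G^\nu$, then $R^*(T)\ge k\delta T/(2800s)$.*

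**Proof.** Fix a policy. In each case we check that the costs (2) belong to $\mathcal F_G$ and apply Theorem 1. We identify signs with $\pm1$, so that $\sigma(m-z^\sigma)=|m-z^\sigma|$ for $m\in[0,1]$. The quantities $\mu$ and $\mathbb E_tD^p$ depend only on $H_t$ and the policy, so the environment can use them.

(a) Use the $n$ singletons and $\phi^\sigma(x)=a|x-z^\sigma|$, with $a=\min\{1/n,T^{-1/2}\}/13$. The costs are affine on $\mathsf X^n$ and $1$-Lipschitz. Condition (E1) holds with $\Delta=a$, and (E2) holds because $a^2\le1/(169T)$.

(b) Use the single block $\mathcal V$. Put $w=T^{-1/3}$, $a=\min\{1,G\}/(60n)$ and
$$
\psi^\sigma=D^2+w\big(1+\sigma(m-\mu)\big),\qquad\sigma\in\{-1,0,1\}.
$$
These functions are convex and take values in $[0,n/4+2]$. Their gradients have norm at most $\sqrt n+1$ and are $2$-Lipschitz. Hence each $a\psi^\sigma$ is admissible.

If $\mathbb E_tD^2>w$, set $\phi^+=\phi^-=a\psi^0$. Then (E2) is trivial, and the left side of (E1) exceeds $aw$.

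Otherwise set $\phi^\pm=a\psi^\pm$. Then (E1) holds pointwise with $\Delta=aw$. By Lemma 1(a),
$$
\mathbb E_t(\phi^+-\phi^-)^2=4a^2w^2\,\mathbb E_t(m-\mu)^2\le16n^2a^2w^3\le\frac1{225T}.
$$
Theorem 1 gives the bound $awT/4$.

(c) Put $w=(\delta^2T)^{-1/\nu}\le1$ and $a=\delta/(700sw)$. The assumptions on $\delta$ say that $\delta/w\le1/k$ and $\delta/w^2\le G$. On each block, with its own $\mu$, define
$$
\psi^\sigma=\sqrt{D^2+w^2\big(2+\sigma(m-\mu)\big)^2},\qquad\sigma\in\{-1,0,1\}.
$$
This is the norm of the affine map $\mathbf x\mapsto(\mathbf x-m\mathbf 1,\ w(2+\sigma(m-\mu)))$. The linear part of that map has operator norm at most one, because $D^2+m^2\le\|\mathbf x\|^2$. Since $\nu>1$ forces $s\ge2$, we also have $w\le\psi^\sigma\le\sqrt{s/4+9}\le2s$. Thus $\psi^\sigma$ is convex and $1$-Lipschitz, with a $(1/w)$-Lipschitz gradient. The inequalities $2sa\le1/(2k)$, $a\sqrt k\le1$ and $a/w\le G$ show that the functions $a\psi^\sigma$ are admissible.

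If $\mathbb E_tD>3w$, set $\phi^+=\phi^-=a\psi^0$. Then (E2) is trivial. Since $\psi^0\ge D$ and $\psi^0(z^\sigma\mathbf 1)=2w$, condition (E1) holds with $\Delta=aw$.

Otherwise set $\phi^\pm=a\psi^\pm$. We have $\psi^\sigma\ge w(2+\sigma(m-\mu))$, with equality at $z^\sigma\mathbf 1$. So (E1) again holds with $\Delta=aw$. For (E2), observe that
$$
(\psi^+)^2-(\psi^-)^2=8w^2(m-\mu),\qquad\psi^++\psi^-\ge2\sqrt{D^2+w^2},
$$
and $|m-\mu|\le D+\min_i|x^i-\mu|$. Consequently,
$$
(\psi^+-\psi^-)^2\le\frac{16w^4(m-\mu)^2}{D^2+w^2}\le32w^4+32w^2\min_i|x^i-\mu|^2.
$$
By Lemma 1(b), the expectation of the right side is at most $32w^4+32w^2(9sw)^\nu\le2600s^2w^{2+\nu}$. Therefore
$$
\mathbb E_t(\phi^+-\phi^-)^2\le\frac{2600}{700^2}\,\delta^2w^\nu\le\frac1{160T}.
$$
Theorem 1 gives the bound $kawT/4=k\delta T/(2800s)$. $\square$

**Remark.** The environment does not need the agents' private coins. The record of past messages, actions and costs suffices. Each message or action is a function of one agent's random tape and earlier entries of the record. Each cost is conditionally independent of the tapes given the earlier entries. By induction, the tapes have a product law given the record, and this law does not depend on $\theta$. The proofs then apply with the record in place of $H_t$ and the tapes in place of $\omega(t)$.

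## V. EW-FD and its regret bound

We now match Theorem 2(c) for $\kappa<2$ with an algorithm that we call **EW-FD** (Exponential Weights with Fractional Domination). Local signals can make all agents move together with the probability allowed by (4). The agents must also agree on *where* to move, and this is affordable when there are few destinations. We therefore first show that polylogarithmically many evaluation points suffice, even if the environment knows them.

In this section $T\ge2$, and constants in $O(\cdot)$ depend on $n$ and $L$. Put
$$
M=\lceil LT\sqrt n\rceil,\qquad Y=\{0,1/M,\dots,1\}^n,\qquad N=|Y|,\qquad q_*=\frac1{TN}.
$$
Restricting the comparator to $Y$ changes the regret by at most one. Let $\mathcal Q$ be the set of probability vectors on $Y$ with all entries at least $q_*$.

### A. Estimating a convex function from few points

The first lemma splits a distribution into parts without outliers, in the manner of Dunagan and Vempala [24].

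**Lemma 2.** *There is $\Gamma\ge1$ with $\Gamma^2=O(\ln T)$ such that, for every $q\in\mathcal Q$, the set $Y$ can be partitioned into at most $1+\log_2(1/q_*)$ classes $C$ satisfying*
$$
h(\mathbf u)^2\le\Gamma^2\sum_{\mathbf u'\in C}\frac{q(\mathbf u')}{q(C)}h(\mathbf u')^2\quad\text{for all }\mathbf u\in C\text{ and all affine }h.\tag{5}
$$

**Proof.** It suffices to find, in any nonempty $Y'\subseteq Y$, a class $C$ satisfying (5) with $q(C)\ge q(Y')/2$. We then remove $C$ and repeat. Rescale $q$ so that $q(Y')=1$, which only increases its entries.

Write $\tilde{\mathbf u}=(\mathbf u,1)$ and $A_C=\sum_{\mathbf u\in C}q(\mathbf u)\tilde{\mathbf u}\tilde{\mathbf u}^\top$. The integer matrix $M^2\sum_{\mathbf u\in C}\tilde{\mathbf u}\tilde{\mathbf u}^\top$ is positive semidefinite, with trace at most $\Lambda=(n+1)M^2N$. The product of its nonzero eigenvalues is a positive integer, since up to sign it is a coefficient of the characteristic polynomial. Each nonzero eigenvalue is thus at least $\Lambda^{-n}$. The matrix $A_C$ has the same range and dominates $q_*M^{-2}$ times this matrix. Its nonzero eigenvalues are therefore at least $\epsilon=q_*M^{-2}\Lambda^{-n}$.

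Let $\beta=2(n+1)\ln((n+2)/\epsilon)=O(\ln T)$. Start with $C=Y'$. As long as some $\mathbf u\in C$ has $\tilde{\mathbf u}^\top(A_C+\epsilon I)^{-1}\tilde{\mathbf u}>\beta$, delete it. The deletion multiplies $\det(A_C+\epsilon I)$ by
$$
1-q(\mathbf u)\,\tilde{\mathbf u}^\top(A_C+\epsilon I)^{-1}\tilde{\mathbf u}\le e^{-\beta q(\mathbf u)}.
$$
The determinant stays in $[\epsilon^{n+1},(n+2)^{n+1}]$, so the total deleted mass is at most $1/2$.

For each surviving $\mathbf u$, the vector $\tilde{\mathbf u}$ lies in the range of $A_C$. The eigenvalue bound gives $\tilde{\mathbf u}^\top A_C^{\dagger}\tilde{\mathbf u}\le2\beta$, where $\dagger$ denotes the pseudoinverse. The Cauchy–Schwarz inequality and $q(C)\le1$ now give (5) with $\Gamma^2=2\beta$. $\square$

The next lemma is a finitely supported counterpart of the kernels in [13].

**Lemma 3.** *There is an integer $K=O(\ln^{n+1}T)$ with the following property. For every $q\in\mathcal Q$, there are points $\mathbf a_1,\dots,\mathbf a_K\in\mathsf X^n$, a probability vector $p$ on $[K]$, and row-stochastic $Y\times[K]$ matrices $P,Q$ with $q^\top P=q^\top Q=p^\top$, such that $W=2P-Q$ satisfies*
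$$
\sum_{k=1}^KW_{\mathbf uk}f(\mathbf a_k)\le f(\mathbf u)\quad\text{for all }\mathbf u\in Y\text{ and all convex }f.\tag{6}
$$

**Proof.** We treat each class $C$ of Lemma 2 separately, with $q$ conditioned on $C$. The resulting matrices are then combined block-diagonally, and the vector $p$ of class $C$ is multiplied by $q(C)$. For a singleton class, use that point and $P=Q=1$.

Otherwise, let $U$ have law $q(\cdot\mid C)$. Choose affine coordinates on the affine hull of $C$ in which $U$ has mean zero and covariance $I$. Taking $h=\langle\mathbf u,\cdot\rangle$ in (5) gives $\|\mathbf u\|\le\Gamma$ on $C$. Partition $C$ into $O(\Gamma^{2n})$ nonempty cells $C_k$ of diameter at most $1/(4\Gamma)$, and let $k(\mathbf u)$ be the index of the cell containing $\mathbf u$. Define
$$
p_k=\Pr(U\in C_k),\qquad\mathbf b_k=\mathbb E[U\mid U\in C_k],\qquad\mathbf a_k=\mathbf b_k/2,\qquad\mathbf d_{\mathbf u}=\mathbf b_{k(\mathbf u)}-\mathbf u.
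$$
The points $\mathbf a_k$ lie in the convex hull of $C$. We have $\sum_kp_k\mathbf b_k=0$, $\mathbb E\mathbf d_U=0$, $\|\mathbf d_{\mathbf u}\|\le1/(4\Gamma)$ and
$$
\Sigma:=\sum_kp_k\mathbf b_k\mathbf b_k^\top=I-\mathbb E\,\mathbf d_U\mathbf d_U^\top\succeq I/2.
$$
Set
$$
P_{\mathbf uk}=\mathbb 1\{k=k(\mathbf u)\},\qquad Q_{\mathbf uk}=p_k\big(1+2\mathbf b_k^\top\Sigma^{-1}\mathbf d_{\mathbf u}\big).
$$
Since $|2\mathbf b_k^\top\Sigma^{-1}\mathbf d_{\mathbf u}|\le1$, the entries of $Q$ are nonnegative. Its rows sum to one, and $\mathbb EP_{Uk}=\mathbb EQ_{Uk}=p_k$. Moreover, $\sum_kQ_{\mathbf uk}\mathbf a_k=\mathbf d_{\mathbf u}$, so
$$
\mathbf a_{k(\mathbf u)}=\frac12\mathbf u+\frac12\sum_kQ_{\mathbf uk}\mathbf a_k.
$$
This is a convex combination, so the identity also holds in the original coordinates. Convexity of $f$ gives (6).

There are $O(\ln T)$ classes, each with $O(\ln^nT)$ cells. Adding zero columns makes $K$ independent of $q$. $\square$

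Since $|W_{\mathbf uk}|\le2$ and $W_{\mathbf uk}^2\le2(2P_{\mathbf uk}+Q_{\mathbf uk})$, we also have
$$
q^\top W=p^\top,\qquad\sum_kW_{\mathbf uk}^2\le6,\qquad\sum_{\mathbf u}q(\mathbf u)W_{\mathbf uk}^2\le6p_k.\tag{7}
$$

### B. EW-FD

Fix $0<\varepsilon\le1/(2n)$. All agents maintain the same $q_t\in\mathcal Q$, starting from the uniform vector. In round $t$ they obtain $(\mathbf a_k)$, $p$ and $W$ from $q_t$ by Lemma 3, using a common deterministic rule. We suppress the dependence of these objects on $t$.

*Case $1<\kappa<2$.* Let $\tau$ solve the first program in (1). Agent $j$ draws and broadcasts independent bits $\xi_{j1},\dots,\xi_{jK}$ with
$$
\Pr(\xi_{jk}=1)=(\varepsilon/K)^{\tau_j}.
$$
Index $k$ *triggers* agent $i$ if $\xi_{jk}=1$ for all $j\in\mathcal N_i$. Agent $i$ plays $a_k^i$ for the smallest index that triggers it. If there is none, it plays the $i$th coordinate of $\bar{\mathbf a}=\sum_kp_k\mathbf a_k$.

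Index $k$ is *probed* if it triggers every agent and no other index triggers any agent. In that event $\mathbf x(t)=\mathbf a_k$. A given index triggers a given agent with probability at most $\varepsilon/K$, and it triggers all agents with probability $(\varepsilon/K)^\kappa$. The probability $\gamma_k$ of probing $k$ is thus the same for all $k$, and
$$
\gamma_k\ge(1-n\varepsilon)(\varepsilon/K)^\kappa\ge\tfrac12(\varepsilon/K)^\kappa.\tag{8}
$$
Set $\eta=\varepsilon\gamma_1/6$.

*Case $\kappa=1$.* An agent heard by everyone broadcasts a uniform random variable. The agents use it to draw a common index $k$ with probability $\gamma_k=(1-\varepsilon)p_k+\varepsilon/K$, and they play $\mathbf a_k$. We again say that $k$ is probed. Set $\eta=\varepsilon/(6K)$.

*Update.* Let $\ell_t(\mathbf u)=c_tW_{\mathbf uk}/\gamma_k$ if $k$ is probed, and $\ell_t=0$ if no index is probed. With
$$
V_t(\mathbf u)=\sum_kW_{\mathbf uk}^2/\gamma_k,\qquad g_t=\ell_t-\eta V_t,
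$$
the agents set
$$
q_{t+1}(\mathbf u)=\Big(1-\frac1T\Big)\frac{q_t(\mathbf u)e^{-\eta g_t(\mathbf u)}}{\langle q_t,e^{-\eta g_t}\rangle}+\frac1{TN}.\tag{9}
$$
The variance correction and the uniform mixing follow Auer et al. [25].

To perform (9), every agent must know which index, if any, was probed. This is immediate when $\kappa=1$. Under (G1) with $1<\kappa<2$, any two neighborhoods intersect, so the diameter is at most two. Each agent appends the bits that it received in round $t$ to its message in round $t+1$. All agents can then compute $q_{t+1}$ before acting in that round. The new bits can be sent at the same time, because their law does not depend on $q_{t+1}$.

### C. Full regret analysis

**Theorem 3.** *Under (G1), EW-FD has the following guarantees on $\mathcal F_\infty$.*

- *(a) If $\kappa=1$ and $\varepsilon=T^{-1/2}/(2n)$, then $\mathbb ER(T)=O(\sqrt T\ln^{n+2}T)$.*
- *(b) If $1<\kappa<2$ and $\varepsilon=T^{-1/(\kappa+2)}/(2n)$, then $\mathbb ER(T)=O\big(T^{\frac{\kappa+1}{\kappa+2}}\ln^{2n+3}T\big)$.*

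**Proof.** In both cases,
$$
\eta\le\frac16\min_k\gamma_k,\qquad\eta\sum_k\frac{p_k}{\gamma_k}\le\frac\varepsilon3,\qquad\mathbb E_tf_t(\mathbf x(t))\le\sum_kp_kf_t(\mathbf a_k)+n\varepsilon.\tag{10}
$$
For $\kappa>1$, the last inequality holds because $\mathbf x(t)=\bar{\mathbf a}$ with probability at least $1-n\varepsilon$ and $f_t$ is convex.

From (7) and (10) we obtain $|\eta\ell_t|\le1/3$, $\eta V_t\le1$, $|\eta g_t|\le1$ and $\eta\langle q_t,V_t\rangle\le2\varepsilon$. By (6) and (7),
$$
\mathbb E_t\ell_t(\mathbf u)\le f_t(\mathbf u),\qquad\mathbb E_t\ell_t(\mathbf u)^2\le V_t(\mathbf u),\qquad\mathbb E_t\langle q_t,\ell_t\rangle=\sum_kp_kf_t(\mathbf a_k).
$$
In particular,
$$
\mathbb E_tf_t(\mathbf x(t))\le\mathbb E_t\langle q_t,g_t\rangle+(n+2)\varepsilon.\tag{11}
$$

Next, (9) and the inequality $e^z\le1+z+z^2$ for $|z|\le1$ give
$$
\ln\frac{q_{t+1}(\mathbf u)}{q_t(\mathbf u)}\ge-\frac2T-\eta g_t(\mathbf u)+\eta\langle q_t,g_t\rangle-\eta^2\langle q_t,g_t^2\rangle.
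$$
Summing over $t$, we find for every $\mathbf u\in Y$ that
$$
\sum_t\big(\langle q_t,g_t\rangle-g_t(\mathbf u)\big)\le\frac{\ln N+2}\eta+\eta\sum_t\langle q_t,g_t^2\rangle.\tag{12}
$$
Since $\mathbb E_tg_t^2\le2V_t+2\eta^2V_t^2\le4V_t$, the last term has expectation at most $8\varepsilon T$.

Finally, $\mathbb E_te^{\eta\ell_t(\mathbf u)}\le1+\eta f_t(\mathbf u)+\eta^2V_t(\mathbf u)$, and hence $\mathbb E_te^{\eta(g_t(\mathbf u)-f_t(\mathbf u))}\le1$. Iterating over $t$, summing over $\mathbf u$ and applying Jensen's inequality yields
$$
\mathbb E\max_{\mathbf u\in Y}\sum_t\big(g_t(\mathbf u)-f_t(\mathbf u)\big)\le\frac{\ln N}\eta.\tag{13}
$$
Combining (11)–(13),
$$
\mathbb ER(T)\le(n+10)\varepsilon T+\frac{2\ln N+2}\eta+1.
$$
In case (a), $1/\eta=6K/\varepsilon$. In case (b), (8) gives $1/\eta\le12K^2\varepsilon^{-1-\kappa}$. Both claims follow from $\ln N=O(\ln T)$ and $K=O(\ln^{n+1}T)$. $\square$

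When $\kappa=1$ the network can emulate a single decision maker, so the rate in (a) is known, with better dependence on $n$ [13], [14]. The new statement is (b).

## VI. Two algorithms without communication and their regret bounds

### A. Lipschitz costs

The first algorithm is the one-point method of [8], run with a product perturbation and coordinatewise dual averaging. Fix $\delta\in(0,1)$, and put $\sigma=2\pi/\delta$ and $\alpha=1/(2\sigma\sqrt T)$. Agent $i$ draws $\xi_i(t)$ with density $2\sin^2(\pi z)$ on $[0,1]$ and sets
$$
x^i(t)=(1-\delta)v^i(t)+\delta\xi_i(t),\qquad u_i(t)=-(1-\delta)\,\sigma c_t\cot(\pi\xi_i(t)),
$$
where $v^i(t)$ is the projection of $\frac12-\alpha\sum_{s<t}u_i(s)$ onto $\mathsf X$.

**Theorem 4.** *If $T>n^2$ and $\delta=\sqrt n\,T^{-1/4}$, then $\mathbb ER(T)\le8\sqrt n\,T^{3/4}$ on $\mathcal F_\infty$.*

**Proof.** Let $\bar f_t(\mathbf v)=\mathbb E_\xi f_t((1-\delta)\mathbf v+\delta\xi)$. This function is convex and differentiable. We have $\mathbb E_tc_t=\bar f_t(\mathbf v(t))$, and convexity gives $\bar f_t\le f_t+\delta$. Integration by parts in $\xi_i$ shows that $\mathbb E_tu_i(t)=\partial_i\bar f_t(\mathbf v(t))$. Also $\mathbb E_tu_i(t)^2\le\sigma^2$, because $\mathbb E\cot^2(\pi\xi_i)=1$.

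The standard dual-averaging inequality (see [4]) states that for every $y\in\mathsf X$,
$$
\sum_tu_i(t)(v^i(t)-y)\le\frac\alpha2\sum_tu_i(t)^2+\frac1{8\alpha}.
$$
The right side has expectation at most $\sigma\sqrt T/2$. The errors $e_t=\mathbb E_tu_i(t)-u_i(t)$ are martingale differences, so
$$
\mathbb E\max_{y\in\mathsf X}\sum_te_t(v^i(t)-y)=\frac12\mathbb E\Big|\sum_te_t\Big|\le\frac{\sigma\sqrt T}2.
$$
Summing over $i$ and using the convexity of $\bar f_t$ gives $\mathbb ER(T)\le\delta T+n\sigma\sqrt T=(1+2\pi)\sqrt n\,T^{3/4}$. $\square$

### B. Smooth costs

For smooth costs, the exponent $2/3$ goes back to Saha and Tewari [10]. To obtain sharp dependence on $n$ and $G$ without logarithmic factors, we combine binomial actions with the linear reward–inaction rule of learning automata [26].

Fix an integer $1\le J\le T$, and put $\alpha=\frac1{16}\sqrt{J/T}$ and $\beta=8\alpha^2/J=1/(32T)$. Agent $i$ starts from $v^i(1)=1/2$. It plays the average $x^i(t)$ of $J$ independent Bernoulli variables with mean $v^i(t)$, and updates
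$$
v^i(t+1)=(1-2\beta)\big[v^i(t)+\alpha(1-c_t)(x^i(t)-v^i(t))\big]+\beta.
$$

**Theorem 5.** *If $G\le T$ and $J=\lceil G^{2/3}T^{1/3}\rceil$, then $\mathbb ER(T)\le24n\sqrt T+25nG^{1/3}T^{2/3}$ on $\mathcal F_G$.*

**Proof.** Fix a round and omit $t$ where possible. Let $\mathbf x^{i,0}$ and $\mathbf x^{i,1}$ be obtained from $\mathbf x$ by setting the first Bernoulli variable of agent $i$ to $0$ and to $1$. Define $g^i=J\,\mathbb E_t[f(\mathbf x^{i,1})-f(\mathbf x^{i,0})]$. By exchangeability of the Bernoulli variables,
$$
\mathbb E_t[c\,(x^i-v^i)]=v^i(1-v^i)g^i/J.\tag{14}
$$
The quantity $J[f(\mathbf x^{i,1})-f(\mathbf x^{i,0})]$ is the average of $\partial_if$ over a segment of length $1/J$ with endpoint $\mathbf x$. Hence $|g^i-\mathbb E_t\partial_if(\mathbf x)|\le G/(2J)$. We also have $\mathbb E_t\mathbf x=\mathbf v$ and $\mathbb E_t\|\mathbf x-\mathbf v\|^2\le n/(4J)$. For every $\mathbf y\in\mathsf X^n$, convexity therefore gives
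$$
\begin{aligned}
\mathbb E_tf(\mathbf x)-f(\mathbf y)&\le\mathbb E_t\langle\nabla f(\mathbf x)-\nabla f(\mathbf v),\mathbf x-\mathbf v\rangle+\langle\mathbb E_t\nabla f(\mathbf x),\mathbf v-\mathbf y\rangle\\
&\le\langle\mathbf g,\mathbf v-\mathbf y\rangle+nG/J.
\end{aligned}\tag{15}
$$

Now fix an agent and omit $i$. Since $\alpha+2\beta\le1/8$, we have $v(t+1)\ge\frac78v(t)+\beta$, and so $v(t)\ge8\beta$ by induction. Put $b=\beta/v\le1/8$ and $Z=\alpha(1-c)(x-v)/v\ge-\alpha$. Then
$$
\frac{v(t+1)}{v(t)}\ge(1-2\beta)(1+Z+b),\qquad\mathbb E_tZ=\frac\alpha Jg\,(v-1),\qquad\mathbb E_tZ^2\le\frac{\alpha^2}{Jv}=\frac b8,
$$
where the equality for $\mathbb E_tZ$ uses (14). Since $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$,
$$
(1-2\beta)\,\mathbb E_t\frac{v(t)}{v(t+1)}\le1-\mathbb E_tZ-b+4\mathbb E_tZ^2+4b^2\le e^{-\mathbb E_tZ}.
$$
Iterating this inequality, and using $v(1)=1/2$ and $v(T+1)\le1$, we obtain for $y=1$
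$$
\mathbb E\exp\Big(\frac\alpha J\sum_tg(t)(v(t)-y)\Big)\le2(1-2\beta)^{-T}\le2e^{3\beta T}.
$$
The symmetry $(v,x,g)\mapsto(1-v,1-x,-g)$ gives the same bound for $y=0$. Therefore
$$
\mathbb E\max_{y\in\mathsf X}\sum_tg(t)(v(t)-y)\le\frac J\alpha(\ln4+3\beta T)\le24\sqrt{JT}.
$$
With (15), this gives $\mathbb ER(T)\le24n\sqrt{JT}+nGT/J$. Substituting $J$ proves the claim. $\square$

If $T\le n^2$ in Theorem 4, or $G>T$ in Theorem 5, the stated bound is at least $T$ and holds for every policy.

## VII. The minimax regret

For a digraph $\mathcal G$ with fractional domination number $\kappa$, put $\nu=\min\{\kappa,2\}$ and
$$
r(\mathcal G)=\begin{cases}1/2,&\kappa=1,\\ 2/3,&\kappa>1,\ G<\infty,\\ (\nu+1)/(\nu+2),&\kappa>1,\ G=\infty.\end{cases}
$$

**Theorem 6.** *Under (G1), there are constants $C_1,C_2>0$, depending only on $n$, $L$ and $G$, such that for all $T\ge2$,*
$$
C_1T^{r(\mathcal G)}\le R^*(T)\le C_2T^{r(\mathcal G)}\ln^{2n+3}T.
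$$
*The logarithmic factor can be omitted if $\kappa\ge2$, or if $\kappa>1$ and $G<\infty$.*

**Proof.** For $\kappa=1$, use Theorems 2(a) and 3(a). For $\kappa>1$ and $G<\infty$, use Theorems 2(b) and 5. For $\kappa>1$ and $G=\infty$, apply Theorem 2(c) to the single block $\mathcal V$, with $\delta=T^{-1/(\nu+2)}$. The matching upper bound is Theorem 3(b) if $\kappa<2$, and Theorem 4 otherwise. $\square$

Some values for Lipschitz costs are listed below.

| Graph | $\kappa$ | Exponent |
|---|---|---|
| Star or complete graph | $1$ | $1/2$ |
| Complete graph minus a perfect matching, $n\ge4$ | $n/(n-1)$ | $(2n-1)/(3n-2)$ |
| Five-cycle, as simulated in [1] | $5/3$ | $8/11$ |
| Petersen graph | $5/2$ | $3/4$ |
| Any graph of diameter at least three | $\ge2$ | $3/4$ |

Every rational exponent in $(2/3,3/4)$ occurs. Indeed, it corresponds to a rational $\kappa=a/b\in(1,2)$, and a $(2b-1)$-regular graph on $2a$ vertices is connected and has this value of $\kappa$.

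**Corollary 1.** *Under (G2), let $T_{\mathcal G}$ be the number of rounds $t\le T$ with $\mathcal G(t)=\mathcal G$. The two inequalities of Theorem 6 hold with $T^{r(\mathcal G)}$ replaced by $\max_{\mathcal G}T_{\mathcal G}^{\,r(\mathcal G)}$, and with $C_2$ depending also on $B$.*

**Proof.** For the lower bound, fix $\mathcal G$ and let $f_t=0$ whenever $\mathcal G(t)\ne\mathcal G$. These rounds contribute no regret and have the same conditional law for every $\theta$. The proofs of Theorems 1 and 2 thus apply with horizon $T_{\mathcal G}$.

For the upper bound, we interleave independent copies as in [27]. Split the rounds according to the pair $(\mathcal G(t),\,t\bmod nB)$, and run the appropriate algorithm separately on each subsequence. Under flooding, each full window of $B$ rounds informs at least one new agent until all are informed. The bits of round $t$ are therefore known to everyone before the action in round $t+nB$, which is all that EW-FD needs. The total regret is at most the sum of the regrets on the subsequences, whose number is bounded in terms of $n$ and $B$. $\square$

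On sparse graphs, many disjoint blocks can be used at once. This gives the dependence on all parameters.

**Theorem 7.** *Under (G1), suppose that the maximum degree $d$ satisfies $2(d^2+1)\le n$. Put*
$$
\Phi=\min\big\{T,\ \sqrt n\,T^{3/4},\ n\sqrt T+nG^{1/3}T^{2/3}\big\}.
$$
*Then $\Phi/44800\le R^*(T)\le25\Phi$ for all $T\ge1$, $L\ge1$ and $G\in(0,\infty]$. The upper bound needs no communication.*

**Proof.** The upper bound follows from Theorems 4 and 5 and from $R(T)\le T$.

For the lower bound, at most $d^2+1$ vertices lie within distance two of a given vertex. We can thus remove pairs of vertices at distance at least three in $\mathcal G$ until at most $n/2$ vertices remain. This yields $k\ge n/4$ disjoint pairs. Each pair has disjoint neighborhoods, so it is a $2$-block.

Let $\delta=\min\{n^{-1/2}T^{-1/4},(G/T)^{1/3}\}$. Then $\delta^4T\le k^{-2}$, $\delta^6T^2\le G^2$ and $\Phi\le n\sqrt T+n\delta T$. If $\delta\ge T^{-1/2}$, Theorem 2(c) gives
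$$
R^*(T)\ge n\delta T/22400\ge\Phi/44800.
$$
Otherwise $\Phi\le2\min\{T,n\sqrt T\}$, and Theorem 2(a) applies. $\square$

Thus a large bounded-degree expander performs, up to an absolute constant, like a path or like a network with no links at all.

**Remark.** If the agents act before exchanging messages in each round, as in [1], then locality holds with $\mathcal N_i=\{i\}$. Every pair is then a $2$-block, and the bounds of Theorem 7 hold on every graph, including the complete graph.

## VIII. Conclusion

We determined how the communication graph affects the regret of a network that controls a joint decision coordinate by coordinate and observes only its cost. The graph limits how often the agents can explore together in a way that the environment cannot predict. The fractional domination number measures this limit and fixes the exponent of the regret.

The lower bounds rely on the environment's access to past messages. Agents that could share a permanently secret random tape could emulate a centralized algorithm and recover $\tilde O(\sqrt T)$ regret. For $1<\kappa<2$, our upper bound is intended for fixed $n$, since EW-FD stores on the order of $T^n$ weights and its regret contains a factor $(\ln T)^{O(n)}$. Whether the same exponent can be attained with polynomial dependence on $n$ remains open.
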